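# The Shape of the Queries Determines the Cost of Noise in Mixtures of Sparse Linear Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle answers each linear query with a noisy measurement of one of $L$ sparse vectors, without saying which. For two vectors, Mazumdar and Pal (2020) reach precision $\gamma$ at noise level $\sigma$ with a number of Gaussian queries polynomial in $\sigma/\gamma$. We ask whether other queries, of no greater signal-to-noise ratio, can lower the degree of this polynomial. For non-adaptive queries with an $\ell_p$ budget and unknown mixing weights, we determine the optimal degree for every $L$ and every $2\le p<\infty$. For fixed $p$ it is logarithmic in $L$, whereas Gaussian queries force it to be at least linear. For the Euclidean budget it equals $2\lfloor\log_2L\rfloor+2$. For that budget and equal weights, we also give a polynomial-time algorithm that is optimal up to a polylogarithmic factor in the sparsity, and up to a constant for two or three vectors.

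## 1 Introduction

Let $\beta^1,\dots,\beta^L\in\mathbb R^n$ be unknown vectors, each with at most $k$ nonzero entries. A query $x\in\mathbb R^n$ returns the sample
$$y=\langle x,\beta^\ell\rangle+\zeta,\qquad \zeta\sim\mathcal N(0,\sigma^2),$$
where $\sigma$ is known and the hidden index $\ell$ is drawn afresh with probability $w_\ell$. An algorithm *recovers the vectors to precision $\gamma$* if, with probability at least $9/10$, it outputs a set within Euclidean Hausdorff distance $\gamma$ of $\{\beta^1,\dots,\beta^L\}$. We assume nothing about the norms of the vectors or their separation. Algorithms are *non-adaptive*: they draw all queries before seeing any sample. Write
$$\rho=\sigma/\gamma\ge1,\qquad d=\lfloor\log_2L\rfloor+1 .$$
Thus $\rho$ is the reciprocal of the noise factor of Mazumdar and Pal [MP20].

Long queries drown the noise, so their size has to be limited. Call $x$ *$p$-admissible* if $\|x\|_p\le2n^{1/p}$. The queries of [MP20] are standard Gaussian vectors and their pairwise sums and differences. They are 2-admissible with high probability and satisfy $\mathbb E\langle x,v\rangle^2\le2\|v\|_2^2$ for all $v$. Every query we design obeys the same inequality, so our signal-to-noise ratio (SNR), as defined in [MP20], never exceeds theirs.

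For a single vector, the number of queries grows as $\rho^2$, and Gaussian queries are optimal [CD13]. For a mixture, we ask:

> At a given SNR, does the exponent of $\rho$ depend on how a query spreads its energy over the coordinates?

The parameter $p$ controls how uneven this spread may be.

### 1.1 Most Relevant Works

Yin et al. [YPCR19] and Krishnamurthy et al. [KMMP19] treat noisy samples of vectors with entries on a grid. The second paper allows any fixed $L$, and its bound contains the factor $\exp((\sigma/\epsilon)^{2/3})$, where $\epsilon$ is the grid spacing.

Mazumdar and Pal [MP20] remove the grid for two equally likely vectors. They rely on Gaussian queries for anti-concentration, and choose the number of repetitions by a preliminary test. Their bound improves with the gap $\|\beta^1-\beta^2\|_2$. In the worst case, a gap of order $\gamma$, it is $O(k\rho^5\log n\log^2k)$.

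Gandikota, Mazumdar and Pal [GMP21] recover the supports of any number of vectors, given a lower bound on the nonzero magnitudes. None of these works determines the optimal dependence on the noise.

### 1.2 Our Main Result

Fix $L\ge2$ and $2\le p<\infty$. Constants $c,C>0$, including those in asymptotic notation, depend only on $L$ and $p$. Define
$$\kappa_p(L)=\max\Big\{\sum_j\min(p,2\alpha_j)\ :\ \alpha_1,\alpha_2,\dots\text{ positive integers},\ \prod_j(\alpha_j+1)\le2L\Big\}.$$

**Theorem 1 (Main Result).** *Let the weights be unknown and at least $4^{-L}$. Suppose $k\ge d$ and $n\ge C(k\rho^2)^{p/2}$. The least number $N$ of $p$-admissible queries that suffices for recovery to precision $\gamma$ satisfies*
$$c\,\rho^{\kappa_p(L)}\ \le\ N\ \le\ C\rho^{\kappa_p(L)}\,k^{\kappa_p(L)/2}(k\log n)^{L+1}.$$
*If instead every query has a law $\mathcal N(0,vI_n)$ with $v\le2$, then $\Omega(\rho^{4L-2})$ queries are necessary.*

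In particular, for fixed $k$ and $n$ polynomial in $\rho$, we have $N=\rho^{\kappa_p(L)+o(1)}$. The definition gives $\kappa_2(L)=2d$ and $\kappa_p(L)\le pd$, and $\kappa_p(L)=4L-2$ once $p\ge4L-2$. Some values follow.

| $L$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| $p=2$ | 4 | 4 | 6 | 8 | 10 |
| $p=4$ | 4 | 6 | 6 | 8 | 12 |
| $p=8$ | 6 | 8 | 8 | 12 | 16 |
| Gaussian queries (lower bound) | 6 | 10 | 14 | 30 | 62 |

Some lower bound on $n$ is needed in Theorem 1, since in a fixed dimension all $\ell_p$ norms are equivalent.

For equal weights and the Euclidean budget, we also obtain the dependence on $k$ and $n$. Let $\beta_{(k)}$ denote the best $k$-sparse approximation of $\beta$.

**Theorem 2.** *Let $w_\ell=1/L$, $d\le k\le\sqrt n$ and $n\ge Ck\rho^2$.*

*(a) There is a polynomial-time algorithm that makes*
$$O\big(k\rho^2\log n+k\rho^4+\rho^{2d}\log^dk\big)$$
*2-admissible queries. For arbitrary $\beta^1,\dots,\beta^L\in\mathbb R^n$, with probability at least $9/10$, its outputs can be ordered so that*
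$$\max_\ell\|\hat\beta^\ell-\beta^\ell\|_2\le\gamma+C\max_\ell\|\beta^\ell-\beta^\ell_{(k)}\|_2 .$$

*(b) Recovering $k$-sparse vectors to precision $\gamma$ requires $\Omega(k\rho^2\log n+k\rho^4+\rho^{2d})$ 2-admissible queries.*

For $L=2$ and $L=3$, the query complexity is therefore $\Theta(k\rho^2\log n+k\rho^4)$. The condition $n\ge Ck\rho^2$ is the regime of compressed sensing, since outside it even one vector needs $\Omega(n)$ queries.

**Remark 1 (Equal weights).** With equal weights and general $p$, the exponent lies between $\kappa_p(L)/2$ and $\kappa_p(L)$. For Gaussian queries, standard moment matching gives an exponent of at least $2L$. Both statements are proved in Section 2.4. The exponential gap between the exponents is thus present for equal weights too.

### 1.3 Other Relevant Works

The exponent $4L-2$ is that of Gaussian location mixtures [HK18, WY20], and our lower bounds use the moment-matching method of that literature. Doss et al. [DWYZ23] learn high-dimensional location mixtures by finding a subspace and then working inside it. Theorem 2 follows this plan. With Gaussian covariates, the joint law of a mixture of regressions can be learned in polynomial time [CQW26]. Our subspace step uses a bounded function of the residual, as do [CLS20, CQW26]. Holzmann and Meister [HM20] show that the tails of a scalar covariate affect nonparametric rates in random coefficient regression.

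We also borrow the following tools.

- The halving argument by which logarithmically many coordinates isolate a point. It appears in population recovery [WY16] and in [GMP21].
- The determination of a finite set by finitely many projections [Ré52]. See [BHS22] for stable versions.
- CountSketch [CCF02] and subsampling at geometric rates [IW05].
- The hyperbolic cross $\{\alpha:\prod_i(\alpha_i+1)\le M\}$, which Sauer [Sa18] identifies as the minimal universal set of monomials for degree-reducing interpolation at $M$ points. That result is algebraic. We need a quantitative form that is uniform over all configurations of points.

### 1.4 Technical Contributions

For $\sigma=1$, the conditional mean of $e^{\mathrm iy}$ is proportional to $\sum_\ell w_\ell e^{\mathrm i\langle x,\beta^\ell\rangle}$. Two mixtures are therefore distinguished by an exponential sum with at most $2L$ terms. A Gaussian query evaluates this sum near the origin, where a zero of order $\alpha$ in one coordinate costs a factor $\rho^{2\alpha}$. A design can instead give that coordinate amplitude $\rho$, but the budget allows this only in a fraction $\rho^{-p}$ of the queries. The cheaper choice costs $\rho^{\min(p,2\alpha)}$, and the number of terms limits the orders of vanishing through $\prod_i(\alpha_i+1)\le2L$.

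The difficulty is that the vectors may cluster at many scales, and differently in each coordinate, so the relevant orders of vanishing change with the amplitudes. Our main tool, Theorem 3, is an anisotropic Turán-type inequality that handles all scales at once.

Theorem 2 also needs an alignment scheme. In [MP20], two vectors are aligned through sums and differences of two queries. We show that combinations of $d$ queries align $L$ vectors stably. We apply this to sparse queries, of which only a small fraction are informative.

Section 2 proves the theorems. The proofs of the lemmas are in the appendices.

## 2 Main Results

We rescale so that $\sigma=1$ and $\gamma=1/\rho$.

### 2.1 Overview of Our Algorithms

The algorithm for Theorem 1 draws queries with independent heavy-tailed entries and fits $e^{\mathrm iy}$ by least squares over a finite family of mixtures. It is not claimed to be efficient.

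The algorithm for Theorem 2 draws four independent groups of queries in advance and decodes them in order.

1. *(Support)* Find $Lk$ coordinates that carry the vectors.
2. *(Coarse recovery)* Estimate every vector to within the noise level.
3. *(Subspace)* Find a subspace of bounded dimension within $O(\gamma)$ of every vector.
4. *(Alignment)* Select a few sparse queries that magnify this subspace, and align their samples.

### 2.2 Exponential Sums on Boxes

In this subsection, constants depend only on $M$ and $D$. Let
$$f(t)=\sum_{j=1}^Mc_je^{\mathrm i\langle v_j,t\rangle},\qquad c_j\in\mathbb C,\quad v_j\in\mathbb R^D.$$
For $r\in(0,\infty)^D$, let $m(r)$ be the maximum of $|f|$ on $\prod_i[-r_i,r_i]$. Write $r\circ v$ for the coordinatewise product, and put
$$\mathcal H=\Big\{\alpha\in\mathbb Z_{\ge0}^D:\prod_i(\alpha_i+1)\le M\Big\}.$$

**Lemma 1.** *(a) The average of $|f|^2$ on $\prod_i[-r_i,r_i]$ is at least $c\,m(r)^2$.*

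*(b) If $\psi$ is smooth and supported in $[-M-1,M+1]^D$, then for every $z\in\mathbb R^D$,*
$$\Big|\sum_jc_j\psi\big(r\circ(v_j-z)\big)\Big|\le C\|\psi\|_{C^{M+D}}\,m(r).$$

**Lemma 2.** *If all $v_j\in[-M,M]^D$, then $m(\mathbf 1)\le C\max_{\alpha\in\mathcal H}\big|\sum_jc_jv_j^\alpha\big|$.*

The *breakpoints* of coordinate $i$ are the numbers $1/|v_{ji}-v_{j'i}|$ with $v_{ji}\ne v_{j'i}$. Let $r_i^-$ be the largest breakpoint strictly below $r_i$, or $0$ if there is none.

**Lemma 3.** *For every $r$ there is $\alpha\in\mathcal H$ such that*
$$m(r')\ge c\,m(r)\prod_i(r_i'/r_i)^{\alpha_i}$$
*for all positive $r'$ with $r_i^-\le r_i'\le r_i$ for every $i$.*

**Theorem 3.** *Let $q>0$, $R\ge1$ and $E=\max_{\alpha\in\mathcal H}\sum_i\min(\alpha_i,q)$. There is $r\in[1,R]^D$ with*
$$m(r)\prod_ir_i^{-q}\ge c\,R^{-E}\,m(R\mathbf 1).$$

*Proof.* Consider states $(u,r)$ with $1\le u\le r_i\le R$ for all $i$, and the potential
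$$\Phi(u,r)=m(r)\,u^{-E}\prod_i(u/r_i)^q.$$
We start from $(R,R\mathbf 1)$, where $\Phi=R^{-E}m(R\mathbf 1)$. It suffices to reach $u=1$ in boundedly many steps, each losing at most a constant factor.

Given $(u,r)$, take $\alpha$ from Lemma 3 and let $J=\{i:\alpha_i<q\}$. Let $s$ be the largest of $1$ and the numbers $r_i^-$, $i\in J$. Set
$$u'=\min(u,s),\qquad r_i'=\min(r_i,s)\ \ (i\in J),\qquad r_i'=r_i\ \ (i\notin J).$$
This is a state, and Lemma 3 applies to $r'$. Put $\theta=u'/u\le1$. For $i\in J$ we have $r_i'/r_i\le\theta$, because $r_i\ge u$, and also $\alpha_i-q<0$. Hence
$$\Phi(u',r')\ \ge\ c\,\Phi(u,r)\,\theta^{Dq-E}\prod_{i\in J}(r_i'/r_i)^{\alpha_i-q}\ \ge\ c\,\Phi(u,r)\,\theta^{\sum_i\min(\alpha_i,q)-E}\ \ge\ c\,\Phi(u,r).$$

If $s=1$, then $u'=1$. Otherwise some coordinate moves down to a strictly smaller breakpoint, which can happen at most $DM^2$ times. ∎

### 2.3 Proof of Theorem 1 (Upper Bound)

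Write $\kappa=\kappa_p(L)$. Let $R=2^J$ be the least power of two that is at least $\rho\sqrt{2k}$. The assumption on $n$ gives $LR^p\le n$.

Draw the entries of $x$ independently. For $j=0,\dots,J$, an entry has *level $j$* with probability $2^{-jp}/(2k(J+1))$, and is then uniform on $[-2^j,2^j]$. Otherwise it is zero. Thus $\Pr(x_i\ne0)\le1/(2k)$ and $\mathbb E|x_i|^p\le1/2$. If the resulting vector is not $p$-admissible, replace it by zero.

For a mixture $\mu=\sum_\ell w_\ell\delta_{\beta^\ell}$, put $f_\mu(x)=\sum_\ell w_\ell e^{\mathrm i\langle x,\beta^\ell\rangle}$. The bounded statistic $Y=e^{1/2}e^{\mathrm iy}$ satisfies $\mathbb E[Y\mid x]=f_\mu(x)$.

**Claim 1.** *If the atoms of two mixtures $\mu,\nu$ in the model are at Hausdorff distance greater than $\gamma$, then*
$$\mathbb E|f_\mu(x)-f_\nu(x)|^2\ge\delta^2:=c\,R^{-\kappa}(k\log n)^{-L}.$$

*Proof.* By symmetry, suppose that an atom $\beta$ of $\mu$ is farther than $\gamma$ from every atom of $\nu$. Each atom of $\nu$ differs from $\beta$ in some coordinate by more than $\gamma/\sqrt{2k}\ge1/R$. Collect one such coordinate per atom into a set $I$, of size $D\le L$.

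Let $f$ be the restriction of $f_\mu-f_\nu$ to $\mathbb R^I$, and take $M=2L$. Fix a smooth $\psi\ge0$ supported in $(-1,1)^D$ with $\psi(0)=1$. Then
$$\int\psi\big(R(v_I-\beta_I)\big)\,\mathrm d(\mu-\nu)(v)\ge4^{-L},$$
so $m(R\mathbf 1)\ge c$ by Lemma 1(b). Theorem 3 with $q=p/2$ gives $r\in[1,R]^D$ with
$$m(r)^2\prod_ir_i^{-p}\ge cR^{-\kappa}.$$
Rounding each $r_i$ up to a power of two changes only the constant.

Consider three independent events for the vector drawn before any replacement.

- Each $i\in I$ has level $\log_2r_i$. This has probability at least $c(k\log n)^{-L}\prod_ir_i^{-p}$.
- All other coordinates in the supports of the $2L$ atoms are zero. This has probability at least $(1-\frac1{2k})^{2Lk}\ge4^{-L}$.
- The remaining coordinates satisfy $\sum|x_i|^p\le n$. This has probability at least $1/2$.

On their intersection, $x$ is admissible, $f_\mu(x)-f_\nu(x)=f(x_I)$, and $x_I$ is uniform on $\prod_i[-r_i,r_i]$. Lemma 1(a) completes the proof. ∎

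Since the vectors may be arbitrarily large, we next localize them. Make $Ck\log(2k)$ further queries whose independent entries are uniform signs with probability $1/(2k)$, and zero otherwise. Fix a nonzero entry $\beta^\ell_i$. With probability at least $c/k$, such a query is answered by $\beta^\ell$, meets its support only at $i$, has $x_i=1$, and has $|\zeta|\le1$. So with probability $0.99$, every nonzero entry is within $1$ of one of these samples.

Let $\mathcal F$ consist of the mixtures in the model whose nonzero entries lie on grids of mesh $\eta=c\delta/(kR)$ covering these unit neighborhoods, and whose weights lie in an $\eta$-net of the allowed weights. Then $\log|\mathcal F|=O(k\log n)$. Since $\|x\|_\infty\le R$, some $\mu'\in\mathcal F$ satisfies $|f_{\mu'}(x)-f_\mu(x)|\le\delta/4$ for every possible query, where $\mu$ is the true mixture.

Make $N=Ck\log n/\delta^2$ independent queries from the first design, and output the $\nu\in\mathcal F$ minimizing $\sum_t|Y_t-f_\nu(x^t)|^2$.

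The variable $|Y-f_\nu(x)|^2-|Y-f_\mu(x)|^2$ is bounded, has mean $\Delta_\nu=\mathbb E|f_\nu-f_\mu|^2$, and has variance at most $C\Delta_\nu$. By Bernstein's inequality, with probability $0.99$ its empirical mean is within $(\Delta_\nu+\delta^2)/4$ of $\Delta_\nu$ for all $\nu\in\mathcal F$. This empirical mean is then below $\delta^2/2$ for $\mu'$, and at least $\delta^2/2$ whenever $\Delta_\nu\ge\delta^2$. The output therefore has $\Delta_\nu<\delta^2$, and by Claim 1 it has precision $\gamma$. Finally, $N=O(\rho^\kappa k^{\kappa/2}(k\log n)^{L+1})$. ∎

### 2.4 Proof of Theorem 1 (Lower Bound)

Write $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. Suppose a uniform sign can be guessed with error at most $0.11$ from the samples and from side information. The side information includes the design and is independent of the sign. If, given both, the samples are independent with laws $P^t_\pm$, then
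$$\sum_{t=1}^N\mathbb E\,H^2(P^t_+,P^t_-)\ge c. \tag{1}$$
This holds because $H^2$ is subadditive over products and total variation is at most $H$.

A *pair of order $\alpha$* consists of a finitely supported random variable $Z$ of mean zero and a uniform sign $\varepsilon$ that is a function of $Z$, such that $\mathbb E[\varepsilon Z^t]=0$ for $0\le t<\alpha$.

**Lemma 4.** *Let $(\varepsilon_j,Z_j)$, $j\le D$, be independent pairs of orders $\alpha_j$. Let $P_\pm$ be the law of $\sum_jb_jZ_j+\zeta$ given $\prod_j\varepsilon_j=\pm1$. Then, for all real $b_j$,*
$$H^2(P_+,P_-)\le C\prod_j\min(1,|b_j|)^{2\alpha_j},$$
*where $C$ depends only on the pairs.*

Choose distinct uniformly random coordinates $i_1,\dots,i_D$ and reveal them to the decoder. Let $\mu_\pm$ be the law of $A\gamma\sum_jZ_je_{i_j}$ given $\prod_j\varepsilon_j=\pm1$. These laws have disjoint supports, at distance greater than $2\gamma$ when the constant $A$ is large. Recovery therefore identifies the sign.

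Put $p_j=\min(p,2\alpha_j)$. For any $p$-admissible $x$, Lemma 4 gives
$$\mathbb E\,H^2\le C\gamma^{\sum_jp_j}\,\mathbb E\prod_j|x_{i_j}|^{p_j}\le C\gamma^{\sum_jp_j}\prod_j\Big(\frac1n\sum_i|x_i|^{p_j}\Big)\le C\gamma^{\sum_jp_j}.$$
By (1),
$$N\ge c\,\rho^{\sum_j\min(p,2\alpha_j)}. \tag{2}$$
For Gaussian queries, we can take $p_j=2\alpha_j$ and average over $x$ as well. This gives $N\ge c\rho^{2\sum_j\alpha_j}$.

Now take $\alpha$ attaining $\kappa_p(L)$. Let $Z_j$ be the sum of $\alpha_j$ independent signs and $\varepsilon_j$ their product. The supports of $\mu_\pm$ are the two color classes of a checkerboard with $\prod_j(\alpha_j+1)\le2L$ points, so each has at most $L$ atoms. The atoms have at most $D\le d\le k$ nonzero entries.

Since $\sum_j\alpha_j\le2L-1$, all weights are multiples of $4^{-L}$. Atoms can therefore be repeated to give exactly $L$ vectors with allowed weights. So (2) proves the lower bound. The choice $D=1$, $\alpha_1=2L-1$ proves the Gaussian bound. ∎

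*Proof of Remark 1.* Let $Z_j$ be uniform on the $2\alpha_j$ solutions of $T_{\alpha_j}(z)=\pm\frac12$, where $T_\alpha$ is the Chebyshev polynomial, and let $\varepsilon_j$ be the sign in this equation. The solutions are real, distinct, nonzero and symmetric about $0$. By Newton's identities, this is a pair of order $\alpha_j$.

Each $\mu_\pm$ is now uniform on $\frac12\prod_j2\alpha_j$ points. If this number is below $L$, pad both mixtures with zero vectors, which by convexity does not increase $H^2$. Hence (2) holds for equal weights whenever $\prod_j2\alpha_j\le2L$.

Replacing each $\alpha_j$ of an optimal sequence by $\lceil\alpha_j/2\rceil$ gives an exponent of at least $\kappa_p(L)/2$. Taking $D=1$ and $\alpha_1=L$ gives $2L$ for Gaussian queries. The upper bound is a special case of Theorem 1. ∎

### 2.5 Alignment

From now on the weights are equal and $p=2$. For multisets $P=\{p_\ell\}$ and $Q=\{q_\ell\}$ of $L$ points, let
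$$W(P,Q)=\min_\pi\max_\ell\|p_\ell-q_{\pi(\ell)}\|_2 ,$$
where $\pi$ ranges over permutations. On the real line, the minimum is attained by sorting.

Let $\Lambda$ consist of the vectors $(1,t,\dots,t^{d-1})$, $t=1,\dots,2dL^2$, normalized in $\ell_1$. Put $D_0=L^2+L$.

**Lemma 5.** *For $D\le D_0$ and multisets $P,Q$ of $L$ points in $\mathbb R^D$,*
$$W(P,Q)\le C\max_FW(F(P),F(Q)).$$
*Here $F$ ranges over the maps $z\mapsto\sum_{j=1}^d\lambda_jz_{i_j}$ with $\lambda\in\Lambda$ and $(i_1,\dots,i_d)\in[D]^d$.*

The *batch* of vectors $a^1,\dots,a^D$ with parameter $\eta$ consists of all queries $\sum_{j=1}^d\lambda_ja^{i_j}$, each repeated $C\log(2/\eta)$ times. These queries are admissible if the $a^i$ are.

**Lemma 6.** *Let $D\le D_0$ and $P=\{(\langle a^i,\beta^\ell\rangle)_{i\le D}:\ell\le L\}$. From the batch, one can compute in polynomial time a multiset $Q$ such that $W(P,Q)\le C$ with probability at least $1-\eta$.*

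This error is at the noise level. To convert it into an error $O(\gamma)$, we need queries that magnify a given direction by $\rho$.

Put $s=Lk$ and $\tau^2=\rho^2+\log k$. The assumptions of Theorem 2 give $n\ge4s\tau^2$. Let $\Theta$ be the set of numbers $2^j/n$ in the interval $(\frac1{4s\tau^2},\frac1{\tau^2}]$, so that $|\Theta|=O(\log k)$. For $\theta\in\Theta$, let $a_\theta$ have a uniformly random support of size $\theta n$, with independent entries $\pm\theta^{-1/2}$ on it. Note that $\|a_\theta\|_2^2=n$.

**Lemma 7.** *Let $u\in\mathbb R^n$ be a unit vector.*

*(a) If $u$ is $s$-sparse, then $\sum_{\theta\in\Theta}\Pr(|\langle a_\theta,u\rangle|\ge\tau)\ge1/(16\tau^2)$.*

*(b) For every $t\ge\tau$, $\sum_{\theta\in\Theta}\Pr(|\langle a_\theta,u\rangle|>t)\le C/t^2$.*

The absence of a factor $|\Theta|$ in (b) is what keeps logarithms out of the term $k\rho^4$.

### 2.6 Proof of Theorem 2 (Upper Bound)

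Let $T=\max_\ell\|\beta^\ell-\beta^\ell_{(k)}\|_2$ and $\epsilon=\gamma+T$. It suffices to obtain error $C\epsilon$ and then divide $\gamma$ by a constant.

Each claim below holds with probability at least $0.99$, given the preceding ones. We draw $O(n^2)$ standard Gaussian vectors in all. As $n\ge C$, all are admissible with probability $0.99$; otherwise the algorithm stops without querying.

**Claim 2 (Support).** *With $O(k\rho^2\log n)$ queries, we find a set $S$ of size $s$ with $\|\beta^\ell_{S^c}\|_2\le C\epsilon$ for all $\ell$.*

*Proof.* Let $b_i=\max_\ell|\beta^\ell_i|$, and let $S_0$ be a set of size $s$ containing the supports of all $\beta^\ell_{(k)}$. Partition $[n]$ at random into $B=\lceil100Lk\rho^2\rceil$ buckets of nearly equal size. For each bucket, apply Lemma 6 with $D=1$ and $\eta=0.01$ to the vector with independent entries $\pm\sqrt B$ on that bucket. This vector has squared norm at most $2n$.

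Two coordinates share a bucket with probability at most $1/B$. Fix $i$. With probability $0.99$, its bucket contains no other element of $S_0$. By Chebyshev's inequality, with probability $0.99$ the signed sum over the bucket of the entries of $\beta^\ell$ outside $S_0\cup\{i\}$ is at most $T/\sqrt k$ in magnitude, for every $\ell$.

So, with probability $0.97$, the largest estimated magnitude divided by $\sqrt B$ is within $C\epsilon/\sqrt k$ of $b_i$. Medians over $O(\log n)$ independent repetitions achieve this for all $i$.

Let $S$ index the $s$ largest estimates. Pair each $i\in S_0\setminus S$ with a distinct $j\in S\setminus S_0$. Then $b_i\le b_j+C\epsilon/\sqrt k$, and hence $\|b_{S^c}\|_2\le\|b_{S_0^c}\|_2+C\epsilon\le C\epsilon$. ∎

**Claim 3 (Coarse recovery).** *With $O(k\log k)$ queries, we find $z^1,\dots,z^L\in\mathbb R^S$ such that, after relabeling, $\|z^\ell-\beta^\ell\|_2\le C(1+\epsilon)$.*

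*Proof.* Draw standard Gaussian vectors $g,x^1,\dots,x^h$, with $h=Cs$. Apply Lemma 6 to each pair $(g,x^t)$ with $\eta=c/h$. With probability $0.999$,
$$|\langle g,\beta^\ell-\beta^{\ell'}\rangle|\ge c\|\beta^\ell-\beta^{\ell'}\|_2\quad\text{for all }\ell,\ell'.$$

Label the vectors in increasing order of $\langle g,\beta^\ell\rangle$. Sort the $t$-th estimated multiset by first coordinate, and let $y_t^\ell$ be the second coordinate of its $\ell$-th point. That point is within $C$ of the true point of some $\beta^{\ell'}$. Its first coordinate is also within $C$ of $\langle g,\beta^\ell\rangle$. Thus $\|\beta^{\ell'}-\beta^\ell\|_2\le C'$ for a constant $C'$, and
$$|y_t^\ell-\langle x^t,\beta_S^\ell\rangle|\le C+|\langle x^t,\beta^\ell_{S^c}\rangle|+\sum_{\ell':\,\|\beta^{\ell'}-\beta^\ell\|_2\le C'}|\langle x^t,\beta^{\ell'}-\beta^\ell\rangle| .$$

The right side has second moment $O((1+\epsilon)^2)$. By Markov's inequality, with probability $0.999$ the sum of its squares over $t$ is $O(h(1+\epsilon)^2)$ for every $\ell$. With probability $0.999$, the Gaussian matrix with rows $x^t_S$ has least singular value at least $\sqrt h/2$. Least squares on $S$ now gives $z^\ell$. ∎

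**Claim 4 (Subspace).** *With $O(k\rho^4)$ queries, we find a subspace $U\subseteq\mathbb R^S$ of dimension at most $D_0$ with $\operatorname{dist}(\beta^\ell,U)\le C\epsilon$ for all $\ell$.*

*Proof.* For a standard Gaussian query $x$ and $z\in\mathbb R^S$, Gaussian integration by parts gives
$$M_z:=\mathbb E\big[\cos(y-\langle x,z\rangle)(I-x_Sx_S^\top)\big]=\frac{e^{-1/2}}L\sum_\ell e^{-\|\beta^\ell-z\|_2^2/2}(\beta^\ell_S-z)(\beta^\ell_S-z)^\top .$$
This matrix is positive semidefinite and has rank at most $L$.

Estimate it at each $z=z^\ell$ by the empirical mean $\hat M_z$ over $Cs\rho^4$ fresh queries. At a fixed unit vector, the quadratic form of a summand has bounded subexponential norm. Bernstein's inequality and a $\frac14$-net of size $9^s$ give $\|\hat M_z-M_z\|_{\rm op}\le\gamma^2$.

Let $U$ be spanned by the $z^\ell$ and the top $L$ eigenvectors of each $\hat M_{z^\ell}$. If $T>1$, Claim 3 already gives the conclusion. Otherwise $\|\beta^\ell-z^\ell\|_2\le C$. For a unit vector $v\in\mathbb R^S$ orthogonal to $U$, Weyl's inequality then gives
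$$c\langle v,\beta_S^\ell\rangle^2\le v^\top M_{z^\ell}v\le\lambda_{L+1}(\hat M_{z^\ell})+\gamma^2\le2\gamma^2 .$$
Combine this with Claim 2. ∎

**Claim 5 (Alignment).** *With $O((\tau^2\log k)^d)$ queries, we find a multiset within $W$-distance $C\epsilon$ of $\{\beta^1,\dots,\beta^L\}$.*

*Proof.* Draw $D_0$ independent pools. Each contains $\lceil K\tau^2\rceil$ independent copies of $a_\theta$ for every $\theta\in\Theta$, where $K$ is a large constant. For every $d$-tuple from the union of the pools and every $\lambda\in\Lambda$, query the corresponding combination a constant number of times. This gives the stated count. These queries do not depend on $U$, and they contain the batch, with $\eta=0.001$, of any $D\le D_0$ pool vectors.

Let $D=\dim U$, and let $\Pi$ be the orthogonal projection onto $U$. For $j=1,\dots,D$, the decoder takes a unit vector $u_j\in U$ orthogonal to $a^1,\dots,a^{j-1}$. It then selects $a^j$ from the $j$-th pool with $|\langle a^j,u_j\rangle|\ge\tau$. Since $u_j$ is $s$-sparse and independent of that pool, Lemma 7(a) shows that the selection fails with probability at most $e^{-K/16}$.

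Apply Lemma 7(b), with $t$ a large multiple of $\tau$, to an orthonormal basis of $U$ and to the normalized nonzero residuals $\beta^\ell-\Pi\beta^\ell$. By a union bound, with probability $0.999$ every pool vector $a$ satisfies
$$\|\Pi a\|_2\le C\tau,\qquad|\langle a,\beta^\ell-\Pi\beta^\ell\rangle|\le C\tau\epsilon\quad\text{for all }\ell .$$

Define $G:U\to\mathbb R^D$ by $Gu=(\langle a^j,u\rangle)_j$. Each $\Pi a^j$ is at distance at least $\tau$ from the span of its predecessors, so $|\det G|\ge\tau^D$. Also $\|G\|\le C\tau$. Therefore $\|G^{-1}\|\le C/\tau$.

The selection did not use the samples of this step. So Lemma 6 applies to $a^1,\dots,a^D$, and gives a multiset within $C+C\tau\epsilon$ of $\{G\Pi\beta^\ell\}$. Its image under $G^{-1}$ is within $C/\tau+C\epsilon\le C\epsilon$ of $\{\beta^\ell\}$. ∎

Since $(\tau^2\log k)^d=O(\rho^{2d}\log^dk+k)$, the four counts add up to the bound in Theorem 2(a). Every step runs in time polynomial in $n$ and the number of queries. ∎

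### 2.7 Proof of Theorem 2 (Lower Bound)

**The term $\rho^{2d}$.** Use the equal-weight form of (2) with $\alpha_1=\dots=\alpha_d=1$. This is allowed because $2^d\le2L$.

**The term $k\rho^4$.** Choose and reveal distinct random coordinates $i_0,\dots,i_{k-1}$. With independent signs $\xi_j$ and $a=10\gamma/\sqrt{k-1}$, put
$$\beta=10\gamma e_{i_0}+a\sum_{j=1}^{k-1}\xi_je_{i_j}.$$
Let the unknown vectors be $\beta$, $-\beta$ and $L-2$ zeros.

On success, the output vector with the largest $i_0$-coordinate is within $\gamma$ of $\beta$. It therefore has the correct sign at all but $(k-1)/100$ of the coordinates $i_j$. So some $\xi_j$ can be guessed with error at most $0.11$. Reveal all the other signs.

For a query $x$, put $b_1=ax_{i_j}$ and $b_2=\langle x,\beta\rangle-\xi_jb_1$. Given $\xi_j=\pm1$, the sample has law $\frac2LP_\pm+(1-\frac2L)\mathcal N(0,1)$. Here $P_\pm$ is as in Lemma 4, with $Z_1=\varepsilon_1$ and $Z_2=\varepsilon_2$. Hence
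$$\mathbb E\,H^2\le C\,\mathbb E[b_1^2b_2^2]\le Ca^2\gamma^2\frac{\|x\|_2^4}{n(n-1)}\le\frac{C\gamma^4}k .$$
By (1), $N\ge ck\rho^4$.

**The term $k\rho^2\log n$.** This is the usual bound for one vector; compare [CD13]. Take $k$ disjoint blocks of $h=\lfloor n/k\rfloor$ coordinates. Let all $L$ vectors equal $\beta$, which has one entry $\pm10\gamma/\sqrt k$ in each block, with random position and sign.

Then $\mathbb E\langle x,\beta\rangle^2\le C\gamma^2$ for admissible $x$, so the samples carry mutual information at most $CN\gamma^2$ about $\beta$. Two values of $\beta$ in a common ball of radius $\gamma$ differ in at most $k/50$ blocks. Such a ball thus has probability at most $2^k(2h)^{-0.98k}\le h^{-k/2}$. Fano's inequality gives $CN\gamma^2\ge0.45\,k\log h-\log2$. As $k\le\sqrt n$, this proves the bound. ∎

## 3 Conclusion

For mixtures, the SNR of a design does not determine the cost of noise. Concentrating the energy of the queries lowers the exponent from linear to logarithmic in $L$, and $\kappa_p(L)$ gives the exact trade-off.

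Several points remain open. For $p>2$, we have not optimized the factor in $k\log n$ or given an efficient decoder, and the equal-weight exponent is determined only within a factor of two. For $p=2$ and $L\ge4$, the correct power of $\log k$ in the last term is unknown. We have also not tracked how the constants grow with $L$.

## A Proofs of Lemmas 1, 2 and 3

We use the Turán–Nazarov inequality [Na93]. Let $g(t)=\sum_{j=1}^Mc_je^{\mathrm i\omega_jt}$ with real $\omega_j$, and let $A$ be a subset of positive measure of an interval $I$. Then, with an absolute constant $C$,
$$\sup_I|g|\le(C|I|/|A|)^{M-1}\sup_A|g|. \tag{3}$$

*Proof of Lemma 1.* (a) In one variable, $|g|^2$ is at most twice its average on at least half of $I$. By (3), $\sup_I|g|^2$ is at most a constant times that average. Apply this to each variable in turn.

(b) By scaling and translating the $v_j$, assume $r=\mathbf 1$ and $z=0$. Applying (3) on lines through the origin gives $|f(t)|\le C(1+\|t\|)^{M-1}m(\mathbf 1)$. Fourier inversion gives $\sum_jc_j\psi(v_j)=(2\pi)^{-D}\int\hat\psi(t)f(t)\,\mathrm dt$. Since $|\hat\psi(t)|\le C\|\psi\|_{C^{M+D}}(1+\|t\|)^{-M-D}$, the bound follows. ∎

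*Proof of Lemma 2.* Put $s_\alpha=\sum_jc_jv_j^\alpha$, and let $B$ be the maximum of $|s_\alpha|$ over $\alpha\in\{0,\dots,M-1\}^D$. The monic polynomial $\prod_j(z-v_{ji})$ has bounded coefficients. So the remainder of $z^a$ modulo this polynomial has coefficients of total magnitude at most $C^a$. Reducing in each coordinate gives $|s_\alpha|\le C^{|\alpha|}B$ for every $\alpha$. The Taylor series of $f$ then gives $m(\mathbf 1)\le CB$.

It remains to show that $B\le C\max_{\mathcal H}|s_\alpha|$. If this fails, there is a sequence of sums with $B=1$ and $\max_{\mathcal H}|s_\alpha|\to0$. Along a subsequence, every $s_\alpha$ converges to some $s^*_\alpha$. The array $s^*$ is nonzero and vanishes on $\mathcal H$.

Let $\alpha$ be lexicographically least with $s^*_\alpha\ne0$. Consider the matrix $(s^*_{\xi+\alpha-\xi'})$, indexed by $0\le\xi,\xi'\le\alpha$ coordinatewise. It is a limit of the matrices $\big(\sum_jc_jv_j^{\xi}v_j^{\alpha-\xi'}\big)$, so its rank is at most $M$. In lexicographic order it is triangular with diagonal entries $s^*_\alpha$, so its rank is $\prod_i(\alpha_i+1)$. Thus $\alpha\in\mathcal H$, a contradiction. ∎

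*Proof of Lemma 3.* Rescale so that $r=\mathbf 1$. In coordinate $i$, put two of the values $v_{ji}$ in the same class if they are joined by a chain of such values with steps at most $1$. Classes have diameter less than $M$. Values in different classes differ by more than $1$, and hence by at least $1/r_i^-\ge1/r_i'$.

Group together the indices $j$ whose classes agree in every coordinate. For each group $\Gamma$, let $z_\Gamma$ be one of its points $v_j$, and put
$$s_{\Gamma,\alpha}=\sum_{j\in\Gamma}c_j(v_j-z_\Gamma)^\alpha.$$
By Lemma 2 and the triangle inequality, there are a group $\Gamma$ and $\alpha\in\mathcal H$ with $|s_{\Gamma,\alpha}|\ge c\,m(\mathbf 1)$. This choice does not depend on $r'$.

The points $r'\circ(v_j-z_\Gamma)$ with $j\in\Gamma$ lie in $[-M,M]^D$. They are at $\ell_\infty$-distance at least $1$ from the corresponding points with $j\notin\Gamma$. Convolve the indicator of their $\frac12$-neighborhood in $\ell_\infty$ with a fixed smooth probability density supported in $[-\frac14,\frac14]^D$. The resulting function $\chi$ equals $1$ at the points of $\Gamma$, vanishes at the others, and has bounded derivatives up to order $M+D$.

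Lemma 1(b) with $\psi(v)=v^\alpha\chi(v)$ gives $|s_{\Gamma,\alpha}|\prod_i(r_i')^{\alpha_i}\le Cm(r')$. ∎

## B Proof of Lemma 4

If all $|b_j|>1$, the bound follows from $H^2\le2$. Otherwise the pairs with $|b_j|>1$ have the same joint law under both conditionings. Condition on them. By convexity, symmetry and translation invariance of $H^2$, we may then assume that all $|b_j|\le1$.

Put $V=\sum_jb_jZ_j$ and $\varepsilon=\prod_j\varepsilon_j$, and let $\varphi$ be the standard normal density. The two densities are
$$g_\pm(y)=\varphi(y)\,\mathbb E\big[(1\pm\varepsilon)e^{yV-V^2/2}\big].$$
Since $\mathbb EV=0$, Jensen's inequality gives $g_++g_-\ge2e^{-\mathbb EV^2/2}\varphi\ge c\varphi$. With an independent copy $(\varepsilon',V')$,
$$H^2\le C\int\frac{(g_+-g_-)^2}\varphi=4C\,\mathbb E[\varepsilon\varepsilon'e^{VV'}]=4C\sum_{t\ge0}\frac{(\mathbb E[\varepsilon V^t])^2}{t!}.$$

In the expansion of $\mathbb E[\varepsilon V^t]$, a monomial contributes only if it has degree at least $\alpha_j$ in every $Z_j$. Hence $|\mathbb E[\varepsilon V^t]|\le C^t\prod_j|b_j|^{\alpha_j}$. Summing over $t$ proves the lemma. ∎

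## C Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* First suppose that $F(P)=F(Q)$ for all $F$. Fix a tuple of $d$ coordinates. The projections of $P$ and $Q$ onto it contain at most $2L$ distinct points in all. Two distinct points have the same inner product with at most $d-1$ members of $\Lambda$. So some $\lambda\in\Lambda$ separates all these points, and the two projections coincide as multisets.

Suppose now that $P\ne Q$. The difference of their counting measures has nonempty support of size at most $2L<2^{d+1}$. While more than one support point remains, choose a coordinate that is not constant on the remaining points, and keep those with its least frequent value. Each step at least halves their number, so at most $d$ coordinates isolate one support point. The projections onto these coordinates then differ, a contradiction. Hence $P=Q$.

For stability, order the points and choose an optimal matching $\pi_F$ for each $F$. Consider the linear map
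$$\mathcal A:(p_\ell,q_\ell)_\ell\longmapsto\big(F(p_\ell)-F(q_{\pi_F(\ell)})\big)_{F,\ell}.$$
By the first part, $W$ vanishes on $\ker\mathcal A$. Every $X$ is within $C\|\mathcal AX\|$ of this kernel, and $W$ is Lipschitz. There are only finitely many choices of the matchings $(\pi_F)$, so the constant is uniform. ∎

*Proof of Lemma 6.* Each distinct query in the batch returns a uniform element of some $F(P)$, plus noise. Let $t_1\le\dots\le t_L$ be these elements, and choose $C$ with $\Pr(|\zeta|\ge C)\le1/(4L)$. The distribution function of the sample is at most $(\ell-\frac34)/L$ at $t_\ell-C$, and at least $(\ell-\frac14)/L$ at $t_\ell+C$.

By Hoeffding's inequality, with probability $1-\eta$ the empirical quantiles at the levels $(\ell-\frac12)/L$ form multisets $\hat P_F$ with $W(\hat P_F,F(P))\le C$ for all $F$.

Choose $Q$ minimizing $\max_FW(F(Q),\hat P_F)$. After enumerating the matchings, this amounts to a bounded number of linear programs of bounded size. Then $W(F(Q),F(P))\le2C$ for all $F$, and Lemma 5 applies. ∎

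## D Proof of Lemma 7

(a) Let $h_\theta=|\{i:u_i^2\ge\theta\tau^2\}|$, so that $\theta h_\theta\le1$. The support of $a_\theta$ contains one of these coordinates with probability at least $1-e^{-\theta h_\theta}\ge\theta h_\theta/2$. Given the support and all other signs, at least one of the two signs at that coordinate makes $|\langle a_\theta,u\rangle|\ge\tau$. So the sum in (a) is at least $\frac14\sum_\theta\theta h_\theta$.

The coordinates with $u_i^2\ge1/(2s)$ carry at least half of $\|u\|_2^2$. For each of them, some $\theta\in\Theta$ satisfies $u_i^2/(2\tau^2)<\theta\le u_i^2/\tau^2$. Hence $\sum_\theta\theta h_\theta\ge1/(4\tau^2)$.

(b) For each $\theta$, use a union bound for the event that the support meets a coordinate with $u_i^2>\theta t^2$. Use the fourth moment for the remaining coordinates. The entries of $a=a_\theta$ satisfy $\mathbb Ea_i^4=1/\theta$ and $\mathbb Ea_i^2a_j^2\le1$ for $i\ne j$. Therefore
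$$\Pr(|\langle a_\theta,u\rangle|>t)\le\theta\,|\{i:u_i^2>\theta t^2\}|+\frac1{\theta t^4}\sum_{i:\,u_i^2\le\theta t^2}u_i^4+\frac3{t^4}.$$

Summed over the geometric sequence $\Theta$, each of the first two terms contributes at most $2\sum_iu_i^2/t^2=2/t^2$. The third contributes $3|\Theta|/t^4\le C/t^2$, because $t^2\ge\log k$. ∎
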